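\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\K}{\mathcal K}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\Span}{span}

\title[Universal approximation in non-metric spaces]{An elementary proof of universal approximation in non-metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Galimberti proved that one layer neural networks with a separating activation function approximate, uniformly on compacts, every continuous real function on a quasi-Polish space. We give a self-contained proof of about one page, which uses only compactness and the variance of the binomial distribution. The approximating network is explicit: it is a Bernstein polynomial, sampled at nearest points of the compact set, in which each monomial is replaced by a staircase of neurons. The theorems of Hahn--Banach, Riesz, Tietze and Stone--Weierstrass are not used, nor is any earlier universal approximation theorem. The same computation covers locally convex output spaces. Finally, we observe that the corresponding statement for arbitrary topological vector spaces is false.
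\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A continuous function $s:\R\to\R$ is a \emph{sigmoid} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The classical universal approximation theorem \cite{Cybenko,HSW} says that, for such an $s$, the functions
\[
\R^d\ni x\mapsto \sum_{j=1}^J L_j\,s(a_j^\top x+b_j)
\]
are dense in $C(\R^d)$ for uniform convergence on compacts. In fact any continuous non-polynomial $s$ will do \cite{LLPS}; see \cite{Pinkus} for the history.

Benth, Detering and Galimberti \cite{BDG} obtained a version for Fr\'echet spaces, in which the weights are operators and the activation $\sigma$ maps the space into itself. Galimberti \cite{Gal} then removed the need for a linear or metric structure on the inputs. His input space $\X$ is only required to be \emph{quasi-Polish}, that is, to carry continuous functions $f_1,f_2,\dots$ which separate points. These define a map $F:\X\to\ell^2(\N)$. His main theorem \cite[Theorem 4.2]{Gal} asserts that the networks of \cite{BDG}, composed with $F$, are dense in $C(\X)$.

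We prove this theorem from the definitions, by means of two estimates involving the functions $q_i=e^{-f_i}$. The first says that each monomial in the $q_i$ is close to an average of neurons. The second says that, on a compact set $\K$, each continuous $g$ is close to a Bernstein polynomial in finitely many $q_i$. Such a polynomial would normally require values of $g$ on a full grid in a cube, where $g$ is not defined. Instead of extending $g$, we evaluate it at a point of $\K$ whose image is nearest to the grid point. This costs only a factor $2$ in distances.

\subsection{Related literature and comparison with other proofs}

The proof in \cite{Gal} moves $g$ to $F(\K)$, extends it to $\ell^2(\N)$ by Tietze's theorem, and invokes \cite[Theorems 2.3 and 2.8]{BDG}, where the main work is done. That work uses the theorems of Hahn--Banach and Riesz, dominated convergence, and the fact that a Radon measure is determined by its values on half-spaces. Vector outputs require in addition a density theorem of Shuchat \cite{Shuchat}.

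The closest earlier work, and the simplest route we know of in the literature, is that of Bilokopytov and Xanthos \cite[Theorems 2.1, 2.4 and 2.6]{BX}. They restrict $\sigma$ to a line, approximate the exponential function using the univariate non-polynomial theorem, and apply the Stone--Weierstrass theorem to the algebra of exponential sums. Their result can replace \cite{BDG} in the argument above, and it covers all non-polynomial activations, which we do not attempt. Their univariate step uses Hahn--Banach, Riesz, the Weierstrass theorem and mollification. Exponential sums and Stone--Weierstrass also underlie Ismailov's results for scalar activations \cite{Ism24,Ism26}, while \cite{BG} combines Stone--Weierstrass with duality. The elementary argument of \cite{Monico} needs three hidden layers, so it does not give the present theorem.

We keep the restriction to a line from \cite{BX}. The use of exponentials goes back at least to \cite{DS}, and staircases of sigmoids appear in \cite{HSW}. The binomial weights and the variance estimate are Bernstein's \cite{Bernstein}, in the product form of \cite{HS}, and inequality \eqref{eq:quadratic} below is a variant of the one behind Korovkin's theorem \cite{Korovkin}. None of these devices is claimed as new.

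Our simplification consists in running Bernstein's argument directly on $\K$, with nearest points as nodes, and in noting that one staircase is then all that is required of $\sigma$. Inserting a staircase into the argument of \cite{BX} would still leave the Stone--Weierstrass theorem to do the multivariate work. Its usual proof needs a polynomial approximation of $\abs t$, a lattice construction and two covering arguments, and vector outputs would need a partition of unity afterwards. Lemma \ref{lem:bernstein} replaces all of this with one open cover and one variance computation.

\subsection{Outline}

Sections \ref{sec:prelim} and \ref{sec:arch} contain only definitions. The whole proof of the main theorem consists of Lemmas \ref{lem:stair} and \ref{lem:bernstein} and the few lines under Theorem \ref{thm:main}. The rest of Section \ref{sec:main} treats finite-dimensional weights and other output spaces. Section \ref{sec:necessity}, the only place where we rely on results from the literature, concerns outputs that are not locally convex.

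\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

\begin{itemize}
\item Vector spaces are real. Topological vector spaces need not be Hausdorff.
\item $V=\ell^2(\N)$, with dual $V'$, pairing $\langle\cdot,\cdot\rangle$ and space of bounded operators $\mathcal L(V)$.
\item $\abs{\,\cdot\,}$ is the Euclidean norm on $\R^N$.
\item $C(\X,E)$ and $C(\X)=C(\X,\R)$ carry the topology of uniform convergence on compacts. Compact sets are taken to be non-empty.
\item $C(\K)\otimes E$ is the set of finite sums $\sum_i a_i(\cdot)v_i$ with $a_i\in C(\K)$ and $v_i\in E$.
\end{itemize}

\subsection{Quasi-Polish spaces}

The following class of spaces comes from Jakubowski \cite{Jak}. We normalize the functions as in \cite{Gal}.

\begin{definition}
A topological space $\X$ is \textbf{quasi-Polish} if there are continuous functions $f_i:\X\to[0,1/i]$, $i\in\N$, which separate its points. The associated \textbf{injection map} is $F=(f_1,f_2,\dots)$.
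\end{definition}

The map $F$ is continuous and takes its values in the compact set $\mathcal Q=\prod_i[0,1/i]\subset V$.

\subsection{Activation functions}

We use the condition of \cite[Definition 2.6]{BDG}.

\begin{definition}
A map $\sigma:V\to V$ has the \textbf{separating property} if there are $0\ne\psi\in V'$ and $u_+,u_-,u_0\in V$, with $u_+\notin\Span\{u_0,u_-\}$ or $u_-\notin\Span\{u_0,u_+\}$, such that
\[
\lim_{\lambda\to\infty}\sigma(\lambda z)=
\begin{cases}
u_+&\text{if }\langle\psi,z\rangle>0,\\
u_-&\text{if }\langle\psi,z\rangle<0,\\
u_0&\text{if }\langle\psi,z\rangle=0.
\end{cases}
\]
\end{definition}

\section{The network architectures}\label{sec:arch}

From now on $\X$ is a quasi-Polish space with injection map $F$, and $\sigma:V\to V$ is continuous. Following \cite{Gal}, a \textbf{neuron} is a function
\[
\X\ni x\mapsto\langle\phi,\sigma(AF(x)+b)\rangle,\qquad \phi\in V',\ A\in\mathcal L(V),\ b\in V.
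\]
Finite sums of neurons form the vector space $\mathfrak N_{F,\sigma}(\X)$ of \textbf{scalar networks}. For a topological vector space $E$, the space $\mathfrak N_{F,\sigma}(\X,E)$ of \textbf{vector networks} consists of the finite sums $\sum_i\mathcal N_i(\cdot)v_i$ with $\mathcal N_i\in\mathfrak N_{F,\sigma}(\X)$ and $v_i\in E$.

Fix an orthonormal basis of $V$, and let $\Pi_N$ be the orthogonal projection onto the span of its first $N$ vectors. If a scalar network $\mathcal G$ is given as a sum of neurons, $\Lambda_N\mathcal G$ denotes the network obtained by replacing each triple $(\phi,A,b)$ with $(\phi\circ\Pi_N,\Pi_NA\Pi_N,\Pi_Nb)$. It has finitely many real parameters.

\section{Main results}\label{sec:main}

Put
\[
q_i:=e^{-f_i}:\X\to(0,1],\qquad q^k:=q_1^{k_1}\cdots q_N^{k_N}\quad\text{for } k\in\{0,1,2,\dots\}^N,\ N\in\N.
\]
The functions $q_i$ are continuous and separate points. We first approximate the monomials $q^k$ by networks.

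\begin{lemma}\label{lem:stair}
If $\sigma$ has the separating property, then every $q^k$ is the uniform limit on $\X$ of networks $\mathcal N_{k,m}\in\mathfrak N_{F,\sigma}(\X)$, $m\in\N$.
\end{lemma}

\begin{proof}
Replacing $\psi$ by $-\psi$ if necessary, assume $u_+\notin\Span\{u_-\}$. Taking the scalar product with a multiple of the component of $u_+$ orthogonal to $u_-$ gives $\phi\in V'$ with $\langle\phi,u_+\rangle=1$ and $\langle\phi,u_-\rangle=0$. Choose $v\in V$ with $\langle\psi,v\rangle>0$. Then $s(t):=\langle\phi,\sigma(tv)\rangle$ is a sigmoid, so $\rho:=s-\mathbf 1_{[0,\infty)}$ is bounded and tends to $0$ at $\pm\infty$.

Let $t_j=\log(j/m)$ for $j=1,\dots,m$, and let $t\le0$. Exactly $\lfloor me^t\rfloor$ of the $t_j$ satisfy $t_j\le t$. The $t_j$ are at least $1/m$ apart, so $\abs{t-t_j}\ge 1/(2m)$ for all $j$ with at most one exception. Hence
\begin{equation}\label{eq:stair}
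\Big|e^t-\frac1m\sum_{j=1}^m s\big(2m^2(t-t_j)\big)\Big|
\le\frac{1+\norm{\rho}_\infty}{m}+\sup_{\abs r\ge m}\abs{\rho(r)}.
\end{equation}
The right side is independent of $t$ and tends to $0$ as $m\to\infty$. Now take $t=-\sum_{i\le N}k_if_i(x)$. Then $e^t=q^k(x)$, and the average in \eqref{eq:stair} is the network
\[
\mathcal N_{k,m}(x):=\frac1m\sum_{j=1}^m\big\langle\phi,\sigma\big(AF(x)-2m^2t_jv\big)\big\rangle,
\qquad Az:=-2m^2\Big(\sum_{i\le N}k_iz_i\Big)v.\qedhere
\]
\end{proof}

Next we approximate continuous functions by polynomials in the $q_i$. For the main theorem, read $E=\R$ and $p=\abs{\,\cdot\,}$.

\begin{lemma}\label{lem:bernstein}
Let $p$ be a continuous seminorm on a topological vector space $E$. Let $\K\subset\X$ be compact, $g:\K\to E$ continuous and $\varepsilon>0$. Then there is a finite sum $B=\sum_kq^kc_k$, with $c_k\in E$, such that $p(g-B)\le2\varepsilon$ on $\K$.
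\end{lemma}

\begin{proof}
For $N\in\N$, the pairs $(x,y)\in\K\times\K$ satisfying
\begin{equation}\label{eq:quadratic}
p\big(g(x)-g(y)\big)<\varepsilon+N\sum_{i=1}^N\big(q_i(x)-q_i(y)\big)^2
\end{equation}
form an open set, which increases with $N$. These sets cover $\K\times\K$: if $x=y$ the left side is $0$, and if $x\ne y$ the right side tends to infinity. By compactness, we can fix $N$ such that \eqref{eq:quadratic} holds for all $x,y\in\K$. Write $q=(q_1,\dots,q_N)$ and fix an integer $n\ge N^2/\varepsilon$.

For $k\in\{0,\dots,n\}^N$, let $y_k$ minimize $\abs{q(\cdot)-k/n}$ over $\K$. By the triangle inequality,
\begin{equation}\label{eq:nearest}
\abs{q(x)-q(y_k)}\le2\abs{q(x)-k/n},\qquad x\in\K.
\end{equation}
Define
\[
B:=\sum_kw_k\,g(y_k),\qquad w_k:=\prod_{i=1}^N\binom n{k_i}q_i^{k_i}(1-q_i)^{n-k_i}.
\]
Expanding the products shows that $B$ has the required form. For fixed $x$, the numbers $w_k(x)$ are the joint law of $N$ independent binomial variables with means $nq_i(x)$ and variances $nq_i(x)(1-q_i(x))\le n/4$. So they are non-negative, they sum to $1$, and $\sum_kw_k(x)\abs{q(x)-k/n}^2\le N/(4n)$. By \eqref{eq:quadratic} and \eqref{eq:nearest}, for $x\in\K$,
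\begin{align*}
p\big(g(x)-B(x)\big)&\le\sum_kw_k(x)\,p\big(g(x)-g(y_k)\big)\\
&\le\varepsilon+4N\sum_kw_k(x)\abs{q(x)-k/n}^2\le\varepsilon+\frac{N^2}{n}\le2\varepsilon.\qedhere
\end{align*}
\end{proof}

\subsection{Universal approximation: the scalar case}

The following is \cite[Theorem 4.2]{Gal}. The additional hypothesis made there, that $\sigma(V)$ is bounded, is not needed.

\begin{theorem}\label{thm:main}
Let $\X$ be a quasi-Polish space with injection map $F$, and let $\sigma:V\to V$ be continuous with the separating property. For every $g\in C(\X)$, compact $\K\subset\X$ and $\varepsilon>0$, there are $J\in\N$, $\phi_j\in V'$, $A_j\in\mathcal L(V)$ and $b_j\in V$ such that
\[
\sup_{x\in\K}\Big|g(x)-\sum_{j=1}^J\langle\phi_j,\sigma(A_jF(x)+b_j)\rangle\Big|<\varepsilon.
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:bernstein} gives a finite sum $B=\sum_kq^kc_k$ with $\abs{g-B}\le\varepsilon/2$ on $\K$. By Lemma \ref{lem:stair}, the networks $\sum_k\mathcal N_{k,m}c_k$ converge uniformly to $B$ as $m\to\infty$. Take $m$ large.
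\end{proof}

The network just constructed has at most $m(n+1)^N$ neurons. It reads only $f_1,\dots,f_N$, and it evaluates $\sigma$ only on the line $\R v$.

The passage to finite-dimensional weights is made in \cite[Theorem 4.3 and Corollary 4.4]{Gal} for Lipschitz $\sigma$. Continuity is enough.

\begin{theorem}\label{thm:finite}
If $\sigma$ is continuous and $\mathcal G\in\mathfrak N_{F,\sigma}(\X)$, then $\Lambda_N\mathcal G\to\mathcal G$ uniformly on $\X$.
\end{theorem}

\begin{proof}
It suffices to show that $h_N(z):=\langle\phi,\Pi_N\sigma(\Pi_N(A\Pi_Nz+b))\rangle$ converges to $h(z):=\langle\phi,\sigma(Az+b)\rangle$ uniformly on the compact set $\mathcal Q$. Otherwise there are $N_l\to\infty$ and $z_l\to z$ with $\abs{h_{N_l}(z_l)-h(z_l)}$ bounded away from $0$. But $a_l\to a$ in $V$ implies $\Pi_{N_l}a_l\to a$, because $\norm{\Pi_{N_l}a_l-a}\le\norm{a_l-a}+\norm{\Pi_{N_l}a-a}$. Using this three times gives $h_{N_l}(z_l)\to h(z)$. Since also $h(z_l)\to h(z)$, we have a contradiction.
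\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, the networks $\Lambda_N\mathcal G$, with $N\in\N$ and $\mathcal G\in\mathfrak N_{F,\sigma}(\X)$, are dense in $C(\X)$.
\end{corollary}

\subsection{Universal approximation: locally convex targets}

No new argument is needed for \cite[Proposition 4.5]{Gal}.

\begin{proposition}\label{prop:lcs}
Under the hypotheses of Theorem \ref{thm:main}, $\mathfrak N_{F,\sigma}(\X,E)$ is dense in $C(\X,E)$ for every locally convex space $E$.
\end{proposition}

\begin{proof}
Every neighborhood of $0$ in $E$ contains a set $\{p<\varepsilon\}$ with $p$ a continuous seminorm. Repeat the proof of Theorem \ref{thm:main} with $p$ in place of the absolute value.
\end{proof}

\subsection{Universal approximation: quasi-Polish targets}

Let $\Y$ be quasi-Polish with injection map $H$. For $a_1,\dots,a_R\in V$, let $P_{a_1,\dots,a_R}$ be the Borel map sending $z\in V$ to the nearest $a_r$, with ties resolved in favor of the smallest index. For completeness we include \cite[Proposition 4.12]{Gal}, which follows from Proposition \ref{prop:lcs} by the argument given there.

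\begin{proposition}\label{prop:qp}
Under the hypotheses of Theorem \ref{thm:main}, let $g\in C(\X,\Y)$, let $\K\subset\X$ be compact and let $\varepsilon>0$. There are $\mathcal N\in\mathfrak N_{F,\sigma}(\X,V)$ and $a_1,\dots,a_R\in H(g(\K))$ such that $\mathcal M:=H^{-1}\circ P_{a_1,\dots,a_R}\circ\mathcal N$ satisfies $\norm{H(g(x))-H(\mathcal M(x))}<\varepsilon$ for all $x\in\K$.
\end{proposition}

\begin{proof}
Choose $\mathcal N$ with $\norm{H\circ g-\mathcal N}<\varepsilon/3$ on $\K$, and let $a_1,\dots,a_R$ be an $\varepsilon/3$-net in the compact set $H(g(\K))$. For $x\in\K$, the point $a_r$ nearest to $\mathcal N(x)$ is at distance less than $2\varepsilon/3$ from it, hence less than $\varepsilon$ from $H(g(x))$.
\end{proof}

By Theorem \ref{thm:finite}, the scalar networks occurring in Propositions \ref{prop:lcs} and \ref{prop:qp} may be taken of the form $\Lambda_N\mathcal G$.

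\section{On the necessity of a condition on the target}\label{sec:necessity}

In \cite[Proposition 4.7]{Gal}, the conclusion of Proposition \ref{prop:lcs} is stated for every topological vector space $E$. We show what remains true in that generality, and that the statement itself fails. Nothing above depends on this section.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm:main}, let $E$ be a topological vector space and $\K\subset\X$ compact. The restrictions to $\K$ of the elements of $\mathfrak N_{F,\sigma}(\X,E)$ have the same closure in $C(\K,E)$ as $C(\K)\otimes E$.
\end{proposition}

\begin{proof}
These restrictions belong to $C(\K)\otimes E$. Conversely, given $\sum_{i=1}^Ma_iv_i\in C(\K)\otimes E$, approximate each $a_i$ by Theorem \ref{thm:main}, applied to the quasi-Polish space $\K$. Then use the continuity at $0$ of the linear map $\R^M\ni t\mapsto\sum_it_iv_i$.
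\end{proof}

Density therefore holds when $E$ is Hausdorff and \emph{admissible} in the sense of Klee \cite{Klee}. This means that the inclusion of each compact subset of $E$ is a uniform limit of continuous maps into finite-dimensional subspaces; composing such maps with $g|_\K$ gives elements of $C(\K)\otimes E$.

For the negative statement we use two published results.
\begin{enumerate}
\item[(C)] There is a $\sigma$-compact metric linear space which is not an absolute retract (Cauty \cite{Cauty}).
\item[(D)] A $\sigma$-compact convex subset of a metric linear space is an absolute retract if every continuous map into it from a compact subset of a metric space extends continuously to that space (Dobrowolski \cite{Dob}).
\end{enumerate}
The link between approximation and extension used below is also classical; see \cite{Klee,Shuchat,Dob}.

\begin{proposition}
Let $E$ be the space in {\rm(C)}. There is a compact metric space $\K$ such that $C(\K)\otimes E$ is not dense in $C(\K,E)$. In particular, although $\K$ is quasi-Polish, $\mathfrak N_{F,\sigma}(\K,E)$ is not dense in $C(\K,E)$ for any $F$ and $\sigma$.
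\end{proposition}

\begin{proof}
Suppose that $C(\K)\otimes E$ is dense for every compact metric $\K$. The topology of $E$ is given by an $F$-norm $\norm\cdot$, which is subadditive and satisfies $\norm{tv}\le\norm v$ for $\abs t\le1$. Let $(Z,d)$ be a metric space, $\K\subset Z$ compact and $g\in C(\K,E)$. Choose $g_n\in C(\K)\otimes E$ within $1/(2n)$ of $g$, and extend its coefficients to $Z$ by Tietze's theorem. Since $\K$ is compact, there are radii $r_1>r_2>\dots\to0$ such that
\[
\norm{g_n(z)-g(a)}<1/n\qquad\text{whenever } a\in\K,\ d(z,a)\le r_n.
\]
Put $G=g$ on $\K$, put $G(z)=g_1(z)$ if $d(z,\K)\ge r_2$, and put
\[
G(z)=tg_n(z)+(1-t)g_{n+1}(z)\qquad\text{if } d(z,\K)=tr_{n+1}+(1-t)r_{n+2},\quad t\in[0,1],\ n\in\N.
\]
These definitions agree where they overlap, and $G$ is continuous off $\K$. In the last case, a point $a_z\in\K$ nearest to $z$ satisfies $\norm{G(z)-g(a_z)}<2/n$. If $z\notin\K$ tends to $a\in\K$, then $n\to\infty$ and $a_z\to a$, so $G(z)\to g(a)$. Thus $G$ is a continuous extension of $g$. By (D), $E$ is an absolute retract, contradicting (C).

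Finally, a compact metric space is quasi-Polish, because the distances to the points of a countable dense set separate points.
\end{proof}

The proof of \cite[Proposition 4.7]{Gal} deduces the density of $C(F(\K))\otimes E$ from the uniform convergence of $\Pi_N$ to the identity on $F(\K)$. This is the step that fails. The projections need not map $F(\K)$ into itself, so they cannot in general be composed with a function defined only on $F(\K)$.

\end{document}
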